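# Which noises obey a Furutsu–Novikov theorem? A classification for stationary mixing inputs and local modulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Furutsu–Novikov relation expresses the input–output cross-spectrum of a system through its linear responses to modulations of the input, with coefficients that depend on the input alone. We find all stationary scalar inputs with summable cumulants for which such a relation is exact. Any finite set of local modulations is allowed. For a spike train, these include adding spikes, deleting them, jittering them, and rescaling time. Exactly three families of spike trains qualify: Poisson trains of single spikes and doublets, boson trains with a Lorentzian spectrum, and pools of identically distributed two-stage renewal (fermion) trains with a Poisson background. We give their relations explicitly and prove them for polynomial systems and for bounded systems with finite memory. The gamma train of order two obeys an exact relation. Gamma trains of higher integer order, dead-time trains, and self-exciting linear Hawkes processes obey none of this kind. For real-valued noise and polynomial systems, the complete list consists of Gaussian noise, white Tweedie noise, and Feller's square-root diffusion, up to sign and offset.

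## I. INTRODUCTION

A neuron, a photodetector, or any other system driven by noise can be probed in two ways. One can correlate its output with the spontaneous fluctuations of its input. Alternatively, one can modulate the input and record the change of the mean output. For Gaussian input, the Furutsu–Novikov theorem [1,2] converts the second measurement into the first without any knowledge of the system. This conversion underlies the fluctuation–response relations of spiking neurons [3,4].

Many inputs, however, consist of discrete events. Stubenrauch and Lindner [5] showed that Poisson input of rate $\lambda$ obeys the cross-correlation–response relation (CRR) $S_{x\eta}=\lambda\chi$. Here $S_{x\eta}$ is the input–output cross-spectrum and $\chi$ is the susceptibility to a modulation of the rate. They also found relations with two response functions, for exponentially distributed amplitudes and for a Cox process whose Gaussian intensity is treated as nonnegative. For gamma renewal input their simulations showed a violation. Replacing $\lambda$ by the input spectrum removed it only at low frequencies. They left the case of Hawkes input open.

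These findings raise the question of which inputs possess a CRR at all. A failure could merely mean that one has used the wrong filter or too few modulations. The known formulas for general non-Gaussian noise do not decide the matter, because they are infinite series in nonlinear response functions [6]. Mecke's characterization of the Poisson process [7] concerns one prescribed identity. The closest classification results are finite-dimensional. They identify the exponential families generated by location or scale changes [8] and the scale-invariant exponential dispersion models of Tweedie [9].

In this paper we answer the question for stationary inputs with summable cumulants. We allow any finite number of local modulations and arbitrary frequency-dependent coefficients. The resulting list is short, and it contains both refractory and bunched spike trains.

The processes on the list are known. They are the Gauss–Poisson processes [10] and the boson and fermion processes with an exponential kernel [11,12]. The mechanism behind the last two is related to an observation of Pitman and Yor [13], that exponential reweighting of a squared Bessel process amounts to a change of scale and time. To our knowledge, the completeness of the list is new, as is the CRR for boson and fermion spike trains.

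In Sec. II we state and derive the classification for spike trains. In Sec. III we apply it to refractory, Cox, and Hawkes input. In Sec. IV we treat real-valued noise, including shot noise with random amplitudes. The central functional equation is solved in App. A.

## II. CROSS-CORRELATION–RESPONSE RELATIONS FOR SPIKE TRAINS

The input $\eta(t)=\sum_i\delta(t-t_i)$ is a stationary point process with rate $\lambda>0$, finite moments, and no coincident spikes. Its factorial cumulants $\kappa_n$ are defined, order by order in $f$, by

$$
G(f)=\Big\langle\prod_i[1+f(t_i)]\Big\rangle=e^{\Psi(f)},\qquad 
\Psi(f)=\sum_{n\ge1}\frac{\kappa_n(f,\dots,f)}{n!}.\tag{1}
$$

We assume that they are *summable*: for each $n\ge2$, $\kappa_n$ with one time fixed at zero is a finite signed measure on $\mathbb R^{n-1}$. This is Brillinger's mixing condition [14]. The polyspectra

$$
P_n(k_1,\dots,k_n)=\int e^{i\sum_{j<n}k_jt_j}\,\kappa_n(dt_1,\dots,dt_{n-1},0),\qquad \sum_j k_j=0,\tag{2}
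$$

are then bounded, continuous, and symmetric. We write $\kappa(du)=\kappa_2(du,0)$ and $P(k)=P_2(k,-k)$. The function $P$ is real and even, and the power spectrum of the input is $S_\eta=\lambda+P$.

A system is a real functional $x[\eta]$, its output at time zero. We call it *polynomial* if it is a polynomial in finitely many filtered inputs $\int f\eta$ with $f\in C_c^\infty$. We call it *bounded* if it is a bounded measurable function of the spikes in a finite window. Causality is no restriction, since either kind can be delayed.

Three modulations change the mean input by $\varepsilon s(t)$:

- *Addition* superposes an independent Poisson train of intensity $\varepsilon s(t)\ge0$.
- *Deletion* keeps each spike independently with probability $1+\varepsilon s(t_i)/\lambda\le1$.
- *Rescaling* replaces $\eta(t)$ by $\sigma'(t)\eta(\sigma(t))$, where $\sigma'=1+\varepsilon s/\lambda$.

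The derivatives of $\langle x\rangle$ at $\varepsilon=0^+$ define linear functionals $K_{\rm add}[s]$, $K_{\rm del}[s]$, and $K_{\rm res}[s]$. They depend on $s$ only in an interval containing the system's window. For rescaling, this follows from stationarity. For polynomial systems we also admit

$$
K_j[s]=\Big\langle\sum_i s(t_i)\,\partial_{t_i}^jx\Big\rangle,\qquad j\ge2.\tag{3}
$$

For example, $K_2$ is the response to independent Gaussian jitter of variance $2\varepsilon s(t_i)$.

Let $C[s]$ be the covariance of $x$ and $\int s\eta$. Evaluating $C$ and the functionals $K$ at $s(t)=e^{-i\omega t}$ gives the cross-spectrum $S_{x\eta}(\omega)$ and the susceptibilities $\chi(\omega)$. We say that $\eta$ *admits a CRR* if, for some finite $M$ and a dense set of frequencies $\omega\neq0$, there are complex coefficients $A(\omega)$ such that

$$
S_{x\eta}=A_{\rm add}\chi_{\rm add}+A_{\rm del}\chi_{\rm del}+A_{\rm res}\chi_{\rm res}+\sum_{j=2}^MA_j\chi_j\tag{4}
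$$

for all polynomial systems. No regularity of the coefficients is assumed.

Equation (4) covers every finite family of *local* modulations. By this we mean modulations that, to first order, add Poisson spikes and apply a differential operator to $f$ in $G(f)$. The added intensity and the coefficients of the operator may be any linearly filtered versions of the stimulus.

### A. The classification

For $\gamma>0$, let $U$ be the integral operator with kernel $e^{-\gamma|t-t'|}$. For real $\nu$ and $\theta$ define

$$
\Phi_{\nu\theta\gamma}(f)=-\nu\log\det(1-\theta Uf)=\nu\sum_{n\ge1}\frac{\theta^n}{n}\operatorname{tr}(Uf)^n,
\qquad L(\omega)=\frac{4\gamma\theta}{4\gamma^2+\omega^2}.\tag{5}
$$

The cumulants generated by $\Phi_{\nu\theta\gamma}$ are sums of cyclic products of exponentials, so they are summable. The first is $\nu\theta$, and the second has the transform $\nu\theta L$.

**Theorem 1.** *A spike train satisfying the assumptions above admits a CRR if and only if it belongs to one of the following families.*

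**(D)** *Doublet trains: a Poisson process of single spikes plus an independent Poisson process of pairs. The separations within pairs are independent and have an arbitrary common law on $(0,\infty)$. Either rate may vanish.*

**(B)** *Boson trains: the processes with*

$$
\Psi(f)=\lambda_0\int f+\Phi_{\nu\theta\gamma}(f),\tag{6}
$$

*where $\nu,\theta,\gamma>0$ and $\lambda_0\ge-\nu\theta/\sqrt{1+2\theta/\gamma}$.*

**(F)** *Fermion trains: the independent superposition of a Poisson train of rate $\lambda_0\ge0$ and $N\ge1$ identically distributed stationary renewal trains. Each renewal interval is a sum of two independent exponential times with rates $r_1,r_2>0$. Equation (6) holds with $\nu=-N$, $\theta=-r_1r_2/(r_1+r_2)$, and $\gamma=(r_1+r_2)/2$.*

*In family (D),*

$$
S_{x\eta}=\lambda\chi_{\rm del}+(S_\eta-\lambda)\chi_{\rm add}.\tag{7}
$$

*In families (B) and (F),*

$$
S_{x\eta}=\lambda\chi_{\rm del}+L\,\big(2\lambda\chi_{\rm del}-\lambda\chi_{\rm res}-\lambda_0\chi_{\rm add}\big).\tag{8}
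$$

*Both relations hold at all frequencies, for all polynomial systems and all bounded systems.*

The linear form of Eq. (4) is no restriction. Fix $M$ and $\omega\ne0$. The vectors $(\chi_{\rm add},\dots,\chi_M,S_{x\eta})$ of all polynomial systems form a real vector space. Delaying a system multiplies its vector by a phase, so the space is complex. Hence either Eq. (4) holds at $\omega$, or the space contains $(0,\dots,0,1)$.

For an input outside the three families, there is therefore an open band of frequencies with the following property. At each of them, some system is correlated with the input although all its susceptibilities up to order $M$ vanish. No formula in these susceptibilities, linear or not, can then give the cross-spectrum at that frequency.

### B. Reduction to a recursion

The terms of the expansion of $x_f=\prod_i[1+f(t_i)]$ in powers of $f$ span the polynomial systems, by polarization. Write $\Psi'[h]$ for the derivative of $\Psi$ at $f$ in the direction $h$. For $x=x_f$, the definitions give

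$$
\begin{aligned}
C[s]&=G\,\Big\{\Psi'[(1+f)s]-\lambda\!\int\! s\Big\}, & K_{\rm add}[s]&=G\!\int\! sf,\\
\lambda K_{\rm del}[s]&=G\,\Psi'[sf], & K_j[s]&=G\,\Psi'[sf^{(j)}],\\
\lambda K_{\rm res}[s]&=-G\,\Psi'[uf'], & u'&=s.
\end{aligned}\tag{9}
$$

The integration constant in $u$ is irrelevant by stationarity.

Set $e_k(t)=e^{ikt}$ with $k=-\omega$. Summability allows us to put $s=e_k$ at each order in $f$. We insert Eq. (9) into Eq. (4) and divide by $G$. The first order in $f$ gives

$$
A_{\rm add}+A_{\rm del}+A_{\rm res}=S_\eta.\tag{10}
$$

At order $n\ge2$ we polarize and expand each test function in the waves $e_l$. The result is

$$
P_{n+1}(k,l_1,\dots,l_n)=\sum_{j=1}^np_k(l_j)\,P_n(l_1,\dots,l_j+k,\dots,l_n)\tag{11}
$$

for $k+\sum_jl_j=0$, with the polynomial

$$
p_k(l)=\frac{A_{\rm del}}\lambda-1-\frac{A_{\rm res}}{\lambda}\frac lk+\sum_{j=2}^MA_j(il)^j.\tag{12}
$$

Thus Eq. (4) is equivalent to Eqs. (10) and (11).

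The left side of Eq. (11) is symmetric in all its arguments, whereas the right side singles out $k$. This is a severe constraint.

**Proposition.** *Let $P_n$, $n\ge2$, be the polyspectra of real, symmetric, stationary, summable cumulants. Suppose that Eq. (11) holds for all $n\ge2$ and a dense set of $k$, with polynomials $p_k$ of bounded degree. Then one of the following holds.*

1. *$P_n=0$ for all $n\ge3$.*
2. *All $P_n$ are constant, $P_2P_3\neq0$, and $P_{n+1}=(\alpha_0+\alpha_1n)P_n$ for $n\geq2$, with real $\alpha_0,\alpha_1$.*
3. *The cumulants of order $n\ge2$ are those of $\Phi_{\nu\theta\gamma}$, for some $\gamma>0$ and real $\nu,\theta\ne0$.*

The proof is in App. A. It does not use positivity of probabilities, which enters in Sec. II D.

### C. Derivation of the relations

In family (D), $\Psi$ is quadratic. Hence $\Psi'[s]-\lambda\int s=\int f\,(\kappa*s)$, and Eq. (9) gives

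$$
C[s]=\lambda K_{\rm del}[s]+K_{\rm add}[\kappa*s].\tag{13}
$$

This is Eq. (7).

Next consider $\Phi=\Phi_{\nu\theta\gamma}$ with arbitrary real $\nu,\theta$ and small $f\in C_c^\infty$. Since $U=2\gamma(\gamma^2-\partial_t^2)^{-1}$,

$$
y(t)\equiv\frac{\delta\Phi}{\delta f(t)}=2\gamma\theta\nu\,(V-\partial_t^2)^{-1}(t,t),\qquad V=\gamma^2-2\gamma\theta f.\tag{14}
$$

The diagonal of this Green's function is a constant times a product of two solutions of $\varphi''=V\varphi$. Differentiating three times shows that every such product obeys $y'''=4Vy'+2V'y$, a classical identity [15]. Thus

$$
y'''-4\gamma^2y'=-4\gamma\theta\,(2fy'+f'y).
$$

Outside the support of $f$, the difference $y-\nu\theta$ decays exponentially.

Take $\psi\in C_c^\infty$, and set $u'=\psi$ and $\phi=4\gamma^2\psi-\psi''$. Multiplying by $u$ and integrating by parts yields

$$
\Phi'[\phi]-\nu\theta\int\phi=4\gamma\theta\,\Phi'[2\psi f+uf'].\tag{15}
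$$

At each order in $f$ we may let $\psi$ tend to $e_k$ through smooth cutoffs. The cumulants of $\Phi$ therefore solve Eq. (11) with

$$
p_k(l)=L(k)\,(2+l/k).\tag{16}
$$

For an input of the form (6) we have $\lambda=\lambda_0+\nu\theta$. Using $\int(2\psi f+uf')=\int\psi f$, Eqs. (9) and (15) give

$$
C[\phi]-\lambda K_{\rm del}[\phi]=4\gamma\theta\,\big\{2\lambda K_{\rm del}[\psi]-\lambda K_{\rm res}[\psi]-\lambda_0K_{\rm add}[\psi]\big\}.\tag{17}
$$

Its Fourier transform is Eq. (8). This proves both relations for polynomial systems. Appendix B extends them to bounded systems.

### D. Which solutions are spike trains

Case 2 of the Proposition requires an atom of $\kappa$ at zero lag. This is impossible without coincident spikes.

In cases 1 and 3, the series (1) converges for small $f$. Spike counts then have exponential moments, so the cumulants determine the law. Since $x_f$ increases with $f$ as long as $f\ge-1$, we must also have

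$$
\frac{\delta\Psi}{\delta f(t)}\ge0\tag{18}
$$

for such $f$, wherever $\Psi$ is differentiable.

*Case 1.* The series converges for all $f\in C_c^\infty$, and Eq. (18) reads $\lambda+\kappa*f\ge0$. Large positive $f$ force $\kappa\ge0$. Letting $f\to-1$ on growing intervals forces $\kappa(\mathbb R)\le\lambda$. These are the conditions of Ref. [10]. They describe single spikes at rate $\lambda-\kappa(\mathbb R)$ and pairs at rate $\kappa(\mathbb R)/2$, with a lag distribution proportional to $\kappa$. This is family (D).

*Case 3.* Equation (6) holds with $\lambda_0=\lambda-\nu\theta$. Let $\mu_1>\mu_2\ge\dots>0$ be the eigenvalues of $U$ restricted to $[0,T]$. They sum to $T$. The largest is simple because the kernel is positive, and it tends to $\|U\|=2/\gamma$ as $T\to\infty$.

The probability generating function $Z(z)$ of the spike count in $[0,T]$ has a radius of convergence $R>1$. By analytic continuation from $z=1$,

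$$
\frac{Z'(z)}{Z(z)}=\lambda_0T+\nu\sum_j\frac1{z_j-z},\qquad z_j=1+\frac1{\theta\mu_j},\tag{19}
$$

for $|z|<R$. The left side is finite and nonnegative on $(0,R)$, so no $z_j$ lies in that interval. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at $z=R$ if $R$ is finite. Hence $R$ is either infinite or one of the $z_j$.

Suppose first that $\theta>0$. Then $R=z_1$, and nonnegativity as $z\uparrow z_1$ gives $\nu>0$. Equation (14) extends analytically to $-1\le f\le0$, because there $V\ge\gamma^2$. As $f\to-1$ on growing intervals, $V$ tends to $\bar\gamma^2=\gamma^2+2\gamma\theta$ and $y(t)$ tends to $\nu\theta\gamma/\bar\gamma$. Equation (18) gives $\lambda_0\ge-\nu\theta\gamma/\bar\gamma$, which is the condition in (B).

All these parameters occur, by the cluster representation of boson processes [12]. The operator $J=\theta U(1+\theta U)^{-1}$ has the positive kernel $(\theta\gamma/\bar\gamma)e^{-\bar\gamma|t-t'|}$ and norm less than one. For $-1\le f\le0$,

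$$
\Phi(f)=\nu\sum_{n\ge1}\frac1n\int J(t_1,t_2)\cdots J(t_n,t_1)\Big[\prod_j\big(1+f(t_j)\big)-1\Big]d^nt.
$$

Indeed, both sides vanish at $f=0$, and their derivatives agree because $[1-J(1+f)]^{-1}J=(1-\theta Uf)^{-1}\theta U$. The right side describes a Poisson process of clusters. Its one-spike clusters have rate $\nu\theta\gamma/\bar\gamma$. We may add $\lambda_0$ to this rate as long as the sum is nonnegative.

Suppose now that $\theta<0$. Then all $z_j<1$, so $Z$ is entire and all $z_j\le0$. Three conditions follow:

- Letting $T\to\infty$ in $z_1\le0$ gives $|\theta|\le\gamma/2$.
- The residue of $Z'/Z$ at $z_1$ is $-\nu$, so $\nu=-N$ for a positive integer $N$.
- Letting $z\to+\infty$ in Eq. (19) gives $\lambda_0\ge0$.

For $N=1$ and $\lambda_0=0$, the factorial moment densities at $t_1<\dots<t_n$ are

$$
\det\big[|\theta|e^{-\gamma|t_i-t_j|}\big]=|\theta|^n\prod_{i<n}\big(1-e^{-2\gamma(t_{i+1}-t_i)}\big).
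$$

As Macchi observed [11], they belong to a renewal process. Its intervals consist of two exponential stages with rates $r_{1,2}=\gamma\pm\sqrt{\gamma^2-2\gamma|\theta|}$. Independent superposition adds the functionals $\Psi$, so we obtain exactly family (F). Together with the appendices, this proves Theorem 1.

## III. APPLICATIONS OF THE CLASSIFICATION

### A. Relations with a single susceptibility

*Under the assumptions of Theorem 1, a relation $S_{x\eta}=A(\omega)\chi$, with $\chi$ one of $\chi_{\rm add}$, $\chi_{\rm del}$, $\chi_{\rm res}$, holds for all polynomial systems only if the input is Poissonian.*

To see this, note that a non-Poissonian member of the three families has a nonconstant $P$. By App. A 2 and Eq. (10), the coefficients of a relation involving only these three susceptibilities are then unique outside a discrete set of frequencies. In both Eq. (7) and Eq. (8), at least two coefficients are nonzero on an open set.

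The color-corrected approximation $S_{x\eta}\approx S_\eta\chi$ of Ref. [5] is therefore not an identity for any colored spike train in our class. No other filter in place of $S_\eta$ makes it one.

### B. Refractory input

Keeping every $n$th event of a Poisson process of intensity $n[\lambda+\varepsilon s(t)]$ produces a gamma train of order $n$, modulated by rescaling. This is the test case of Ref. [5].

For $n=2$ the train belongs to (F), with $N=1$, $\lambda_0=0$, and $r_1=r_2=2\lambda$. Equation (8) becomes

$$
S_{x\eta}=\lambda\,\frac{\omega^2\chi_{\rm del}+8\lambda^2\chi_{\rm res}}{\omega^2+16\lambda^2}.\tag{20}
$$

This applies, for instance, to the probability that an integrate-and-fire neuron fires in a given bin after being started at a finite earlier time. The hard threshold is no obstacle, since bounded systems need not be continuous.

The error of the color correction is now known exactly:

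$$
S_{x\eta}-S_\eta\chi_{\rm res}=\frac{\lambda\omega^2}{\omega^2+16\lambda^2}\,(\chi_{\rm del}-\chi_{\rm res}).\tag{21}
$$

The prefactor vanishes at zero frequency and reaches half its limiting value at $\omega=4\lambda$. This is consistent with the simulations of Ref. [5], where the correction works for slow modulations and fails near the firing rate.

For $n\ge3$, no further local modulation can repair the relation. The same is true of the output of a nonparalyzable detector with positive dead time and Poisson input. In both cases the renewal density is bounded and converges exponentially, so the cumulants are summable. The density of $\kappa$ is $-\lambda^2+O(u^2)$ at small lag $u$. Its sign excludes (D) and (B). The absence of a cusp excludes (F), where the density is $-N\theta^2e^{-2\gamma|u|}$.

Pooling does not change these conclusions. Superposing independent copies of a train multiplies all $P_n$ by the same number and leaves Eq. (11) unchanged.

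### C. Cox input and thermal light

The generating functional that Ref. [5] uses for a Gaussian intensity has a quadratic $\Psi$. By Sec. II D, it describes an actual point process in our class only when that process is a doublet train.

Family (B) supplies an exact relation for Cox input with a nonnegative, correlated intensity. For $\lambda_0\ge0$, it consists of the Cox processes with intensity $\lambda_0+\zeta(t)$, where $\zeta$ is the Feller diffusion of Eq. (22) below. The case $\nu=1$ describes photon detections from polarized thermal light with a Lorentzian line [11], with dark counts at rate $\lambda_0$. Deletion then corresponds to attenuating the detected stream.

### D. Hawkes input

Consider a stationary linear Hawkes process with a nonnegative kernel of integral $m\in(0,1)$. It is a Poisson cluster process [16], and the generating function $Q(z)$ of its cluster size obeys $z=Qe^{m(1-Q)}$. Its factorial cumulants are nonnegative and summable, and $\sum_{n\geq2}P_n(0)(z-1)^n/n!$ equals a positive multiple of $Q(z)$ up to an affine function. In particular $P_2(0),P_3(0)>0$, which excludes (D) and (F).

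In family (B), we put $l_j=-k/n$ in Eqs. (11) and (16) and let $k\to0$. This gives $P_{n+1}(0)=(2n-1)L(0)P_n(0)$. The same sum is then a multiple of $\sqrt{1-2L(0)(z-1)}$ up to an affine function. But $Q$ is not algebraic, because its inverse is transcendental.

Such a Hawkes process therefore admits no CRR of the form (4). An exact relation for it must use other modulations, for example of its internal feedback.

## IV. A FURTHER VARIANT: REAL-VALUED NOISE

Now let $\eta$ be any real stationary generalized random process whose *ordinary* cumulants are summable. This class contains colored Gaussian noise, white noise, and shot noise with random amplitudes. In this section, $P_n$ denotes the ordinary polyspectra.

The local modulations are:

- the offset $\eta+\varepsilon s$;
- the amplitude modulation $(1+\varepsilon s)\eta$;
- the rescaling $\sigma'\eta(\sigma)$, with $\sigma'=1+\varepsilon s$;
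- the higher-order terms $\eta+\varepsilon(-\partial_t)^j(s\eta)$, for $2\le j\le M$.

A CRR is defined as in Eq. (4), for polynomial systems.

**Theorem 2.** *Such a noise admits a CRR if and only if, up to sign and an additive constant, it is one of the following.*

| Noise | $A_{\rm amp}$ | $A_{\rm res}$ |
|---|---|---|
| Gaussian noise with any summable covariance | $0$ | $0$ |
| Poisson shot noise with fixed amplitude $b>0$ | $0$ | $b$ |
| Pure-jump white noise with Lévy density proportional to $a^{\beta-1}e^{-a/b}$ on $a>0$, where $b>0$ and $\beta>-2$ | $b$ | $\beta b$ |
| Stationary Feller diffusion, Eq. (22) | $2L(\omega)$ | $-L(\omega)$ |

*For each listed noise the higher-order coefficients can be taken to vanish, and $A_{\rm off}=S_\eta-\langle\eta\rangle(A_{\rm amp}+A_{\rm res})$.*

The Feller diffusion is the solution of the Itô equation

$$
d\zeta=2\gamma(\nu\theta-\zeta)\,dt+\sqrt{4\gamma\theta\zeta}\;dW,\qquad \nu,\theta,\gamma>0.\tag{22}
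$$

To prove the theorem, we repeat Sec. II B with $x_f=\exp\int f\eta$. The factor $1+f$ disappears from $C[s]$ in Eq. (9). We obtain Eq. (11) with

$$
p_k(l)=A_{\rm amp}-A_{\rm res}\,l/k+\sum_{j\ge2} A_j(il)^j,
$$

and the first order in $f$ fixes $A_{\rm off}$. The Proposition therefore applies. Its case 1 is Gaussian noise.

In case 2, the $n$th cumulant of $\int f\eta$ is $c_n=P_n\int f^n$ for $n\ge2$. We have $P_2>0$ and choose the sign of $\eta$ so that $P_3>0$. The Cauchy–Schwarz inequality gives $c_3^2\le c_2(c_4+2c_2^2)$. Letting $f$ approach the indicator of a shrinking interval yields $P_3^2\le P_2P_4$, that is, $\alpha_1\ge0$.

If $\alpha_1=0$, the cumulants are those of Poisson shot noise with $b=\alpha_0$. Otherwise we set $b=\alpha_1$ and $\beta=\alpha_0/\alpha_1$. Then $P_3>0$ means $\beta>-2$, and $P_n\propto b^n\Gamma(n+\beta)$. These are the moments of the stated Lévy density.

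In case 3, positivity of the spectrum gives $\nu>0$, and a change of sign makes $\theta>0$. The cumulant functional of Eq. (22) is $\Phi_{\nu\theta\gamma}$. For $\nu=1/2$ this is the Gaussian determinant formula, since $\zeta$ is then a squared Ornstein–Uhlenbeck process. It extends to all $\nu$ because independent solutions with the same $\theta$ and $\gamma$ add to a solution with the sum of their parameters $\nu$ [17].

In every case $\int f\eta$ has exponential moments, so the cumulants determine the law. Conversely, substitution shows that the listed noises satisfy Eq. (11) with the stated coefficients. For the Feller diffusion this is Eq. (16). Theorem 2 follows.

The first row of the table is the Furutsu–Novikov theorem. The second row, and the third with $\beta=1$, are the Poisson and random-amplitude relations of Ref. [5]. The white noises in the table are those whose increments follow Tweedie laws [9]. The Feller diffusion is the only entry that is both colored and non-Gaussian.

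## V. SUMMARY AND OUTLOOK

We have determined all stationary scalar inputs with summable cumulants for which finitely many local susceptibilities fix the input–output cross-spectrum of every polynomial system. Two consequences stand out. First, exact relations exist beyond the Gaussian and Poissonian cases, notably for two-stage refractory trains and for Lorentzian thermal light. Second, for the other inputs in this class, no choice of filters or additional local modulations yields an exact relation.

The classification does not cover periodic or long-range correlated inputs, nonlocal modulations, or nonlinear response functions. It also does not say how accurate an approximate relation is for a particular system. The most natural next step is to treat several correlated inputs, for which the polynomials in Eq. (11) become matrix valued.

## APPENDIX A: SOLUTION OF THE RECURSION

We prove the Proposition. Let $\Omega$ be the dense set on which Eq. (11) holds. We shall twice use the following fact. For $r\ge2$, the power sum $l_1^r+l_2^r+l_3^r$ does not vanish identically on the plane $l_1+l_2+l_3=0$, as the point $(2,-1,-1)$ shows.

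If $P_3\equiv0$, then Eq. (11) and continuity give case 1. We therefore assume $P_3\not\equiv0$, which implies $P\not\equiv0$.

Suppose that $P$ is constant. If $P_n$ is constant and $k\in\Omega$, then $P_{n+1}(k,\cdot)=P_n\sum_jp_k(l_j)$ is a bounded polynomial, so it depends only on $k$. By continuity and symmetry, $P_{n+1}$ is constant. Thus all $P_n$ are constant, and they are real. For $n=3$, the fact above shows that $p_k$ is affine, $p_k(l)=g+wl$. Hence $P_{n+1}=(ng-kw)P_n$. Fixing one $k$ and taking real parts gives case 2.

From now on $P$ is not constant, and we must reach case 3.

### 1. Commutators

Let $\mathfrak h_k$ be the vector space of pairs $(\alpha,p)$, consisting of a complex number and a polynomial, such that

$$
\alpha P_{n+1}(k,l_1,\dots,l_n)=\sum_jp(l_j)P_n(l_1,\dots,l_j+k,\dots,l_n)\quad\text{for all }n\ge2.\tag{A1}
$$

By continuity, this condition is preserved under limits of $k$ and of pairs of bounded degree. If $(0,Y)\in\mathfrak h_k$ and $Y\neq0$, we call $Y$ a *symmetry* at $k$.

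If $(1,p_k)\in\mathfrak h_k$ and $(1,p_q)\in\mathfrak h_q$, then

$$
\Big(p_k(q)-p_q(k),\;\;p_q(l)p_k(l+q)-p_k(l)p_q(l+k)\Big)\in\mathfrak h_{k+q}.\tag{A2}
$$

To see this, treat the $e_l$ as commuting symbols. Let $\mathcal P(e_{l_1}\cdots e_{l_n})=P_n(l_1,\dots,l_n)$, and let $X_k$ be the derivation with $X_ke_l=p_k(l)e_{l+k}$. Equation (A1) says that $\mathcal P(e_kH)=\mathcal P(X_kH)$ for monomials $H$ of degree at least two and total frequency $-k$. For $H$ of total frequency $-k-q$, two applications give

$$
\mathcal P(e_ke_qH)=p_k(q)\,\mathcal P(e_{k+q}H)+\mathcal P(X_qX_kH).
$$

Subtracting the same identity with $k$ and $q$ exchanged proves Eq. (A2).

### 2. Affine symmetries are rare

There is a locally finite set $E=-E$, containing zero, such that for $s\notin E$ no affine $Y\ne0$ satisfies

$$
Y(l)P(m)+Y(m)P(l)=0\quad\text{for all } l+m=-s.\tag{A3}
$$

This is Eq. (A1) with $\alpha=0$ and $n=2$.

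For the proof, write $Y(l)=g+w(l+s/2)$. Fourier inversion in the variable $l+s/2$ turns Eq. (A3) into the distributional equation

$$
g\cos(su/2)\,\kappa=w\,[\sin(su/2)\,\kappa]'.
$$

Since $P$ is not constant, the support of $\kappa$ contains a point $u_0\ne0$. The support of $\kappa'$ also contains a point $u_1\ne0$. Otherwise the finite measure $\kappa$ would be constant, and hence zero, on both half-lines.

Suppose that $su_0\notin\pi\mathbb Z$. Then $w\ne0$. Near $u_0$, the measure $\kappa$ is therefore a nonzero multiple of the function $|\sin(su/2)|^\xi$, with $\xi=2g/(ws)-1$.

If $\xi\ne0$, its logarithmic derivative is $(\xi s/2)\cot(su/2)$. The poles of the analytic continuation determine $|s|$, so at most two values of $s$ arise in this way. If $\xi=0$, the equation reads $\sin(su/2)\kappa'=0$, which forces $su_1\in2\pi\mathbb Z$. The exceptional values thus lie in two lattices and two further points.

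### 3. Higher derivatives do not help

We show that $p_k$ is affine for a dense set of $k$.

Partition $\Omega$ according to the degree of $p_k$, counting the zero polynomial as degree zero. Let $d$ be the largest degree whose class is dense in some open interval $I$. The classes of higher degree are nowhere dense, and we discard them. The remaining set is still dense. Limits of normalized pairs then show that every $\mathfrak h_s$ contains a nonzero pair of degree at most $d$.

Assume $d\ge2$. For distinct $k,q\in I$ in the class of degree $d$, the polynomial in Eq. (A2) has degree exactly $2d-1>d$. Indeed, its leading coefficient is $d(q-k)$ times the product of those of $p_k$ and $p_q$. So $\mathfrak h_{k+q}$ contains two independent pairs, and a combination of them is a symmetry of degree at most $2d-1$.

Taking normalized limits gives a symmetry at every $s\in I+I$. For $s\notin E$, its degree is at least two.

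We next show that $P$ is rational. Consider the real numbers $s$ for which $P(l+s)=r_s(l)P(l)$ outside a finite set, with a nonzero rational function $r_s$. They form a group. By Eq. (A3) the group contains $I+I$, so it is all of $\mathbb R$. Each $r_s$ is unique, because $P$ is nonzero on an interval. Consequently,

$$
r_1(l+t)\,r_t(l)=r_t(l+1)\,r_1(l)\quad\text{for all real }t.\tag{A4}
$$

For each coset in $\mathbb C/\mathbb Z$, count the zeros minus the poles of $r_1$ in it. By Eq. (A4), this count is invariant under real shifts. It is nonzero for only finitely many cosets, so it vanishes for all of them. Hence $r_1(l)$ is a constant times $Q(l+1)/Q(l)$ for some rational $Q$.

Equation (A4) now shows that $r_t(l)Q(l)/Q(l+t)$ is periodic in $l$, and hence constant. Every translation therefore multiplies $P/Q$ by a constant. By continuity, $P(l)$ is a multiple of $e^{\xi l}Q(l)$ for some complex $\xi$. Since $P$ is even, $\xi=0$.

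Let $D$ be a denominator of $P$. By Eq. (11) with $n=2$ and continuity, $D(k)D(l)D(m)P_3(k,l,m)$ with $m=-k-l$ is a polynomial of bounded degree in $l$ for every $k$. By symmetry, the same holds with $k$ and $l$ exchanged. Interpolation shows that it is a polynomial in both, so $P_3$ is rational.

Finally, take a symmetry $Y$ of degree $r\ge2$ at some $s$. In Eq. (A1) with $n=3$, put $l_j=tv_j-s/3$ with $\sum v_j=0$, and let $t\to\infty$. For generic $v$, the three values of $P_3$ have the same nonzero leading term. It follows that $\sum_jv_j^r=0$ for generic $v$, which is false. Hence $d\le1$.

### 4. The coefficients

We now have $p_k(l)=g(k)+w(k)l$ on a dense set. For $n=2$, Eq. (11) reads

$$
P_3(k,l,m)=g(k)\,[P(m)+P(l)]+w(k)\,[lP(m)+mP(l)].\tag{A5}
$$

For $k\notin E$, the two brackets are linearly independent functions of $l$. Evaluating them at two suitable points and applying Cramer's rule shows that $g$ and $w$ are unique and extend continuously to $\mathbb R\setminus E$. Equation (11) holds there by continuity. Complex conjugation and uniqueness give $w(-k)=-\overline{w(k)}$.

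For $k,q,k+q\notin E$, the absence of affine symmetries forces the pair in Eq. (A2) to be a multiple of $(1,p_{k+q})$. With $\Delta=p_k(q)-p_q(k)$, this means

$$
\begin{aligned}
\Delta\,w(k+q)&=(q-k)\,w(k)w(q),\\
\Delta\,g(k+q)&=q\,w(k)g(q)-k\,w(q)g(k).
\end{aligned}\tag{A6}
$$

Equations of this type occur in the theory of graded pre-Lie algebras [18], and the special solutions below correspond to the classical cocycles of the Lie algebra of vector fields [19]. We solve the equations directly.

Suppose that $w\equiv0$. Since $P_3\not\equiv0$, $g$ is nonzero on some interval $I$. The second equation reads $[g(k)-g(q)]\,g(k+q)=0$. So $g$ is constant on $(I-k)\setminus E$ for every $k\notin E$, and hence it is constant everywhere. Symmetry of Eq. (A5) then makes $P$ constant, a contradiction.

Thus $w$ is nonzero on some interval and on its mirror image. By the first equation, $w(k)w(q)\ne0$ implies $w(k+q)\ne0$ whenever $k\ne q$ and $k+q\notin E$. Therefore $w\ne0$ on some $(-\delta,\delta)\setminus E$. Repeatedly doubling $\delta$ shows that $w\ne0$ on $\mathbb R\setminus E$.

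With $a=1/w$ and $c=g/w$, Eq. (A6) becomes

$$
(q-k)\,c(k+q)=q\,c(q)-k\,c(k),\tag{A7}
$$

$$
(q-k)\,a(k+q)=[c(k)+q]\,a(q)-[c(q)+k]\,a(k).\tag{A8}
$$

Fixing a generic $k$ in these formulas extends $c$ and $a$ continuously across each point of $E$. Both equations then hold for all real $k$ and $q$.

Equation (A7) is a case of Aczél's mean-value equation [20]. Constants solve it, so we may subtract $c(0)$. Setting $q=-k$ shows that the remainder $\tilde c$ is odd. Replacing $k$ by $-k$ gives $(q-k)\tilde c(q+k)=(q+k)\tilde c(q-k)$, so $\tilde c$ is linear. Hence

$$
c(k)=c_0+hk
$$

with complex constants $c_0$ and $h$.

### 5. The spectrum

Equation (A5) now holds everywhere in the form

$$
a(k)P_3(k,l,m)=[c(k)+l]\,P(m)+[c(k)+m]\,P(l).\tag{A9}
$$

The function $\Theta(k)=P_3(k,-k,0)$ is real and even. Setting first $m=0$ and then $k=0$ gives

$$
a(k)\Theta(k)=[c(k)-k]P(0)+c(k)P(k),\qquad a(0)\Theta(l)=2c_0P(l).\tag{A10}
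$$

Suppose that $c_0\ne0$. Equation (A8) with $q=0$ gives $a(k)=a(0)c(k)/c_0$. Equation (A10) then yields $c(k)P(k)=[c(k)-k]P(0)$. Its even part says that $P$ is constant. Therefore $c_0=0$.

The function $a$ is smooth. Indeed, put $q=s-k$ in Eq. (A8), solve for $a(s)$, and average over $k$ with a smooth weight supported away from $s/2$. After a change of variable, $s$ appears only in smooth factors.

Differentiating Eq. (A8) twice in $k$ at $k=0$ gives

$$
qa''(q)-2a'(q)=-2a'(0)-hq\,a''(0).
$$

Two derivatives in $q$ give $qa''''=0$, so $a(k)=a_0+a_1k+a_2k^2+a_3k^3$. Since Eq. (A8) is now homogeneous, each monomial must solve it separately. The monomial $k$ does so for every $h$. The monomials $1$, $k^2$, and $k^3$ do so only for $h=0$, $h=1$, and $h=2$, respectively.

Suppose that $a_0\neq0$. Then $c=0$ and $a=a_0+a_1k$. Apply Eq. (A9) to the triple $(k,k,-2k)$, once with $k$ and once with $-2k$ as its first argument. This gives

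$$
a(-2k)\,[P(2k)-2P(k)]=2a(k)P(k).
$$

The even part is $P(2k)=4P(k)$, which is impossible for a bounded $P\not\equiv0$.

Thus $a(k)=k\tilde a(k)$ with a polynomial $\tilde a$. The first equation in (A10) becomes

$$
\tilde a(l)\Theta(l)=(h-1)P(0)+hP(l).\tag{A11}
$$

Next, divide Eq. (A9) by $k$ and let $k\to0$ at fixed $l\ne0$. Continuity of $P_3$ shows that $P'(l)$ exists and that

$$
a_1\Theta(l)=(2h-1)P(l)+lP'(l).\tag{A12}
$$

Three possibilities remain.

*If $a_2\ne0$,* then $h=1$. The odd part of Eq. (A11) gives $\Theta=0$, and hence $P=0$. This is excluded.

*If $a_2=a_3=0$,* then Eqs. (A11) and (A12) give $lP'=(1-h)[P-P(0)]$. So $P-P(0)$ is a multiple of $|l|^{1-h}$. Such a function is bounded and tends to zero at the origin only if it vanishes. This is also excluded.

*If $a_3\ne0$,* then $h=2$. Eliminating $\Theta$ gives $(aP)'=a_1P(0)$, and therefore

$$
(a_1+a_3l^2)\,P(l)=a_1P(0).
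$$

Since $P$ is real, bounded, and not identically zero, we have $a_1P(0)\ne0$ and $a_1/a_3>0$. Equation (A11) at $l=0$ shows that $a_1$ is real.

Define $\gamma>0$ by $4\gamma^2=a_1/a_3$, and set $\theta=\gamma/a_1$ and $\nu=a_1P(0)/\theta$. Then $P=\nu\theta L$, and $p_k$ is given by Eq. (16). Equation (11) and continuity determine all $P_n$ from these data. By Sec. II C, the cumulants of $\Phi_{\nu\theta\gamma}$ satisfy the same recursion with the same data. This is case 3, and the Proposition is proved.

## APPENDIX B: BOUNDED SYSTEMS

Consider the products $x_f$ with $f\in C_c^\infty$ and $-1\le f\le0$. Equations (13) and (17) hold for $x_{zf}$ when $z>0$ is small. Every term is analytic in the disk $|z-1|<1$, where $|x_{zf}|\le1$. Hence both equations hold for $x_f$ itself.

These products contain the constant one, are closed under multiplication, and generate the $\sigma$-field of spike trains. By the monotone class theorem, two finite signed measures that agree on them are equal.

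For bounded $x$, direct differentiation gives

$$
K_{\rm add}[s]=\int s(t)\,\big\langle x[\eta+\delta_t]-x[\eta]\big\rangle\,dt,\qquad
\lambda K_{\rm del}[s]=\Big\langle\sum_is(t_i)\big(x[\eta]-x[\eta-\delta_{t_i}]\big)\Big\rangle.
$$

These two functionals and $C[s]$ are integrals of $x$ against signed measures, with total variation at most a constant times $\int|s|$. Equation (13) therefore extends to bounded systems, which proves Eq. (7).

For Eq. (8) we must also show that the response to rescaling exists. Solving Eq. (17) for this response gives

$$
\lambda K_{\rm res}[\psi]=\int x_f\,d\mu_\psi,
$$

where the finite signed measure $\mu_\psi$ is built from the three functionals above. It is linear in $\psi$, and its total variation is at most a constant times $\int(|\psi|+|\psi''|)$. On each finite window it has densities with respect to the spike times, because the factorial moments in (B) and (F) have densities.

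Let $u'=\psi$, and let $T_\varepsilon$ be the inverse of $t\mapsto t+\varepsilon u(t)$. Rescaling with profile $\lambda\psi$ moves every spike by $T_\varepsilon$. Implicit differentiation gives

$$
\partial_\varepsilon(f\circ T_\varepsilon)=-(u\circ T_\varepsilon)\,(f\circ T_\varepsilon)'.
$$

With $\psi_\varepsilon=(u\circ T_\varepsilon)'$, it follows that

$$
\langle x[T_\varepsilon\eta]\rangle-\langle x[\eta]\rangle=\int_0^\varepsilon d\varepsilon'\int x\circ T_{\varepsilon'}\;d\mu_{\psi_{\varepsilon'}}\tag{B1}
$$

for $x=x_f$. By the monotone class theorem, Eq. (B1) holds for all bounded $x$.

As $\varepsilon'\to0$, the measures $\mu_{\psi_{\varepsilon'}}$ converge to $\mu_\psi$ in total variation. The images of $\mu_\psi$ under $T_{\varepsilon'}$ also converge to $\mu_\psi$ in total variation on each finite window. This is clear for continuous densities of compact support and follows for integrable densities by approximation.

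For a bounded system, the derivative of Eq. (B1) at zero therefore exists and equals $\int x\,d\mu_\psi$. Thus Eq. (17) holds for it.

Finally, the kernel of $C$ is a bounded function, and the kernels of the three responses have compact support. We may therefore take the Fourier transform of Eq. (17) and divide by $4\gamma^2+\omega^2$. This gives Eq. (8).
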